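# A Counting Proof of the Classical Capacity of Quantum Jackson Networks with Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the Mandalapu–Jagannathan formula for the classical capacity of a quantum Jackson network with waiting time-dependent erasures. It applies to every stable first-come-first-served network, repeater-assisted or repeater-less, with any number of sources and with loops allowed. As in the original model, the receiver knows the source and the position of each qubit. The proof counts surviving qubits. It uses no entropy, no information-spectrum formula and no additivity theorem, and it also yields a strong converse. The original theorem further asserts that the waiting times along a route are exponential and independent. We prove the exponential law on every route, and independence on overtake-free routes. Independence is false in general: in a three-node feed-forward network, we show that the capacity strictly exceeds the value that independence would give.

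## I. Introduction

A quantum network has to store qubits while they wait for a busy device, and stored qubits decohere. Congestion therefore acts as noise. This noise has memory, because qubits that pass through a buffer at about the same time have correlated delays.

Mandalapu and Jagannathan [1] model this effect by a *quantum Jackson network*. Poisson sources send qubits through exponential servers with random routing, and each qubit is erased with a probability determined by its waiting times. Their main result [1, Theorems 5 and 6] expresses the classical capacity from a source to the destination through the survival probabilities of the routes between them.

In this paper, we derive that result from two facts. First, $K$ surviving qubits carry about $K$ bits, however the erasures are correlated. Second, the network starts afresh whenever it empties, so the fraction of survivors obeys the ordinary law of large numbers. Neither fact depends on the topology or on the presence of repeaters.

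### A. Related Work and Contributions

Point-to-point queue-channels were analyzed in [2]–[4], and the proof in [1] follows their method. Its converse combines the Hayashi–Nagaoka capacity formula and their bound by the Holevo information [5], a conditional independence lemma, and additivity of the Holevo information for erasure channels. Its achievability rests, through [2], on the Verdú–Han formula [6]. Tandem networks are treated first, and ergodicity of the waiting times is used without proof. We know of no other proof of the network theorem.

We replace the converse machinery by the inequality $\rho\le I$ for density operators, and the achievability machinery by a union bound. One renewal argument replaces the reduction to tandem networks and proves the required ergodicity. Only textbook facts about Markov chains and i.i.d. sums are quoted.

The ingredients are not new. The dimension bound is due to Nayak [7]; see also [8]. For memoryless erasures, the resulting converse appears in [9] for bits and in [10] for qubits. The closest work on the coding side is by Wilde [11], who conditions on the erasure pattern, allows classical feedback, and covers correlated patterns in his Corollary 4.3. Random coding and regeneration are classical [9], [12], as is partial balance for Jackson networks [13]. Independence on overtake-free routes is due to Walrand and Varaiya [14] and Melamed [15]. We reprove it to keep the paper self-contained. Our contribution is to assemble these ideas into a short, complete proof.

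Three points in the statement of [1] need correction.

1. The displays in its Theorems 5 and 6 omit the factor $\lambda_s$ that converts bits per qubit into bits/sec. The factor is present in its Corollary 5.
2. Its traffic equations omit the external arrivals.
3. The independence asserted in its Theorem 5 can fail when qubits overtake one another.

The last phenomenon was established by Simon and Foley [16]. Foley and Kiessler [17] showed by stochastic ordering that the dependence in that example is positive. We adapt their example and method to show that the dependence changes the capacity. Thus we prove the capacity formula for all stable networks with the true stationary joint law of the waiting times, and we disprove the version that always uses the product law.

## II. Preliminaries & System Model

### A. System Model

There is a finite set $\mathcal S$ of sources, a finite set $\mathcal I$ of intermediate nodes, and a destination $d$. Source $s$ emits qubits at the points of a Poisson process of rate $\lambda_s>0$, and sends each to node $j\in\mathcal I$ with probability $a_{sj}$. Node $i$ is a first-come-first-served queue with one exponential server of rate $\mu_i$. It forwards each served qubit to $j\in\mathcal I\cup\{d\}$ with probability $a_{ij}$. Emissions, service times and routing decisions are mutually independent, and independent of all messages.

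A *link* is a pair $(i,j)$ with $a_{ij}>0$. A *route* from $s$ is a sequence $\gamma=(i_1,\dots,i_l)$ of intermediate nodes, possibly with repetitions, such that
$$a_\gamma:=a_{si_1}a_{i_1i_2}\cdots a_{i_ld}>0 .$$
Let $\mathcal R^{(s)}$ be the set of these routes. We assume that every intermediate node lies on some route. The traffic equations
$$\xi_j=\sum_{s\in\mathcal S}\lambda_sa_{sj}+\sum_{k\in\mathcal I}\xi_ka_{kj},\qquad j\in\mathcal I,\tag{1}$$
then have a unique solution, which is positive. Throughout, the network is *stable*: $\xi_j<\mu_j$ for all $j$. It starts empty, as in [4]. The remark in Appendix VI-B extends the results to any initial population of finite mean, including the stationary one.

### B. Types of Quantum Networks

Let $p:[0,\infty)\to[0,1]$ be measurable, and put $q=1-p$. A qubit whose successive waiting times, service included, are $W_1,\dots,W_l$ survives with probability
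$$Q=\prod_{v=1}^l q(W_v)\ \ \text{(repeater-assisted)},\qquad Q=q\Big(\sum_{v=1}^lW_v\Big)\ \ \text{(repeater-less)}.$$
Otherwise it is replaced by an orthogonal flag $|e\rangle$. Given all routes and waiting times, qubits are erased independently of one another and of the transmitted states. Erasures do not affect the queues. As in the channel map of [1], the outputs are indexed by their source and their position in the codeword.

### C. Codes and Capacity

Fix a source $s$. An $(n,M)$ *code* maps $M$ equally likely messages to states $\rho_1,\dots,\rho_M$, possibly entangled, of the first $n$ qubits of $s$. The decoder is a POVM $\{\Delta_m\}$. It may depend on all routes and waiting times. It may also act on the outputs of the other sources, which encode independent messages separately.

The rate of the code is $(\log_2M)/T_n$ bits/sec, where $T_n$ is the expected time at which the last of the $n$ qubits reaches $d$. The capacity $C^{(s)}$ is the supremum of the limiting rates of code sequences whose average error probability vanishes as $n\to\infty$.

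### D. Stationary Waiting Times

The vector $x$ of queue lengths is an irreducible Markov chain with bounded rates. Put
$$\pi(x)=\prod_{i\in\mathcal I}\Big(1-\frac{\xi_i}{\mu_i}\Big)\Big(\frac{\xi_i}{\mu_i}\Big)^{x_i},\qquad \Lambda=\sum_{s\in\mathcal S}\lambda_s ,$$
and let $u_j$ be the $j$th unit vector. Note that $\pi(x+u_k)\mu_k=\pi(x)\xi_k$. By (1), if $x_j\ge1$, the probability flow into $x$ due to qubits joining node $j$ is
$$\pi(x-u_j)\sum_s\lambda_sa_{sj}+\sum_k\pi(x-u_j+u_k)\mu_ka_{kj}=\mu_j\pi(x).\tag{2}$$
Summing (1) over $j$ gives $\sum_k\xi_ka_{kd}=\Lambda$. Hence the flow into $x$ due to qubits reaching $d$ is
$$\sum_k\pi(x+u_k)\mu_ka_{kd}=\Lambda\pi(x).\tag{3}$$
These flows add up to $\big(\Lambda+\sum_{j:x_j\ge1}\mu_j\big)\pi(x)$, which is the flow out of $x$. (A move from a node to itself is counted on both sides.) So $\pi$ is the stationary law.

A *test qubit* on a sequence of linked nodes $\gamma=(i_1,\dots,i_l)$ joins $i_1$, finds queue lengths distributed as $\pi$, and follows $\gamma$. All other qubits are routed at random. We write $\mathbb E_\gamma$ for expectation over its waiting times $W_1,\dots,W_l$, and set
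$$\theta_s=\sum_{\gamma\in\mathcal R^{(s)}}a_\gamma\,\mathbb E_\gamma[Q].$$
A qubit's routing decisions can be drawn in advance. Thus $\theta_s$ is the survival probability of a qubit from $s$ that finds the queue lengths distributed as $\pi$.

## III. Building Blocks: Coding and Counting

Let $K_n$ be the number of survivors among the first $n$ qubits of $s$. We first bound the performance of codes in terms of $K_n$, and then determine how $K_n$ grows.

### A. Coding over the Survivors

**Proposition 1.** *For all $n$, $M$ and real $k$:*

*(a) every $(n,M)$ code has success probability at most $\mathbb P(K_n>k)+2^k/M$;*

*(b) some $(n,M)$ code has error probability at most $\mathbb P(K_n<k)+M2^{-k}$.*

*Proof.* Part (a) counts dimensions, and part (b) uses a random binary code. See Appendix VI-A. ∎

### B. Counting the Survivors

**Proposition 2.** *As $n\to\infty$, $K_n/n\to\theta_s$ almost surely, and $T_n/n\to1/\lambda_s$.*

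*Proof.* The instants at which the network empties cut its history into i.i.d. cycles. See Appendix VI-B. ∎

## IV. Classical Capacity of a Quantum Jackson Network

The capacity formula holds for every topology. Only the independence of the waiting times needs the following condition.

**Definition 1** ([14], [15]). A sequence of linked nodes is *overtake-free* if its nodes are distinct and, for any three of them taken in order, every directed path from the first to the third visits the second.

### A. Main Results

**Theorem 1.** *In every stable quantum Jackson network of Section II, $C^{(s)}=\lambda_s\theta_s$ bits/sec. That is, the repeater-assisted and repeater-less capacities are*
$$C^{(s)}_{RJ}=\lambda_s\sum_{\gamma\in\mathcal R^{(s)}}a_\gamma\,\mathbb E_\gamma\Big[\prod_v q(W_v)\Big],$$
$$C^{(s)}_{LJ}=\lambda_s\sum_{\gamma\in\mathcal R^{(s)}}a_\gamma\Big(1-\mathbb E_\gamma\Big[p\Big(\sum_vW_v\Big)\Big]\Big).$$
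*At any limiting rate above the capacity, the success probability tends to zero.*

*Proof.* *Upper bound:* Suppose the rates tend to a limit above $\lambda_s\theta_s$. Since $T_n/n\to1/\lambda_s$, there is an $\eta>0$ with $M\ge2^{n(\theta_s+2\eta)}$ for all large $n$. Take $k=n(\theta_s+\eta)$ in Proposition 1(a). The success probability is at most $\mathbb P(K_n/n>\theta_s+\eta)+2^{-n\eta}$, which vanishes by Proposition 2.

*Achievability:* We may assume $\theta_s>0$. For $0<2\eta<\theta_s$, take $M=\lfloor2^{n(\theta_s-2\eta)}\rfloor$ and $k=n(\theta_s-\eta)$ in Proposition 1(b). The error probability is at most $\mathbb P(K_n/n<\theta_s-\eta)+2^{-n\eta}$, which vanishes. The rate tends to $\lambda_s(\theta_s-2\eta)$. Let $\eta\to0$. ∎

*Remarks:* The proof never uses the form of $Q$. It therefore also covers networks in which only some nodes are repeaters. The codes use basis states and basis measurements, and their decoder needs no waiting times.

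The next theorem treats the remaining assertion of [1, Theorem 5]. It is not needed for Theorem 1.

**Theorem 2.** *On every route $(i_1,\dots,i_l)$, the waiting time $W_v$ of the test qubit is exponential with rate $\mu_{i_v}-\xi_{i_v}$. If the route is overtake-free, then $W_1,\dots,W_l$ are independent.*

*Proof.* See Appendix VI-C. ∎

**Corollary 1.** *Let $p(w)=1-e^{-\kappa w}$ with $\kappa>0$, and suppose that all routes from $s$ are overtake-free. Then, for both network types,*
$$C^{(s)}=\lambda_s\sum_{\gamma\in\mathcal R^{(s)}}a_\gamma\prod_{i\in\gamma}\frac{\mu_i-\xi_i}{\kappa+\mu_i-\xi_i}.\tag{4}$$

*Proof.* In both cases $Q=\prod_ve^{-\kappa W_v}$. Apply Theorems 1 and 2. ∎

All routes of a tandem or parallel network are overtake-free, so this includes the closed forms of [1] for those topologies. In [1], (4) is asserted for all feed-forward networks. The following example shows that this is too general.

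**Proposition 3.** *Let a single source feed node 1 of a three-node network with $a_{12}=\delta$, $a_{13}=1-\delta$ and $a_{23}=a_{3d}=1$, where $0<\delta<1$. Let $p(w)=1-e^{-\kappa w}$ with $\kappa>0$. For every stable choice of rates, the capacity strictly exceeds the right side of (4).*

*Proof.* See Appendix VI-D. ∎

## V. Concluding Remarks

The classical capacity of a stable quantum Jackson network with erasures is the rate at which unerased qubits reach the destination. A trace inequality, a union bound and a renewal argument prove this, together with a strong converse. The topology matters only when that rate is evaluated. It would be interesting to know whether the right side of (4) is a lower bound on the capacity of every feed-forward network with exponential coherence times, as it is in Proposition 3.

## VI. Appendix

### A. Proof of Proposition 1

*Upper bound:* Condition on all routes, waiting times and erasures. The message $m$ remains uniform, and the receiver holds $\tau_m\otimes\sigma$. Here $\tau_m$ is the marginal of $\rho_m$ on the $K_n$ survivors. The state $\sigma$ consists of the flags and the outputs of the other sources, and does not depend on $m$. Since $\tau_m\le I$ and $\sum_m\Delta_m=I$, the conditional success probability is
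$$\frac1M\sum_m\operatorname{Tr}[\Delta_m(\tau_m\otimes\sigma)]\le\frac1M\operatorname{Tr}[I\otimes\sigma]=\frac{2^{K_n}}M .$$
Use this bound when $K_n\le k$, and the bound $1$ otherwise.

*Achievability:* Draw $M$ codewords independently and uniformly from $\{0,1\}^n$, and send them as basis states. The receiver measures each output in the basis $|0\rangle,|1\rangle,|e\rangle$ and picks a codeword that agrees with all unerased positions. Given the erasures, each wrong codeword agrees with probability $2^{-K_n}$. By the union bound, the error probability averaged over codebooks is at most $\mathbb P(K_n<k)+M2^{-k}$. Some codebook does at least as well as the average. ∎

### B. Proof of Proposition 2

We use two textbook facts.

* An irreducible continuous-time chain with bounded rates and stationary law $\pi$ is positive recurrent. If $L$ is the time between successive entrances to a fixed state, the mean time spent in $x$ between them is $\pi(x)\mathbb EL$ [18, Ch. 3].
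* Let $H_1,H_2,\dots\ge0$ be i.i.d. with $0<\mathbb EH<\infty$, and let $\nu_n=\min\{r:H_1+\dots+H_r\ge n\}$. Then $\nu_n/n\to1/\mathbb EH$ almost surely, and $\mathbb E\nu_n/n\to1/\mathbb EH$ [12, Ch. 5].

End a cycle each time the network becomes empty. Let $L_r$ be the length of cycle $r$. Let $H_r$ be the number of qubits that $s$ emits during it, and $G_r$ the number of these that survive. Every qubit enters and leaves within one cycle, so the triples $(L_r,H_r,G_r)$ are i.i.d. Moreover, $\mathbb EL<\infty$.

Source $s$ emits at rate $\lambda_s$ in every state. Hence the mean number of its qubits per cycle that find state $x$ is $\lambda_s\pi(x)\mathbb EL$. By the strong Markov property, each of them survives with a conditional probability $g(x)$ that depends on the past only through $x$. By the definition of $\theta_s$, we have $\sum_x\pi(x)g(x)=\theta_s$. Summing over $x$ gives
$$\mathbb EH=\lambda_s\mathbb EL,\qquad \mathbb EG=\lambda_s\theta_s\mathbb EL .$$

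The $n$th qubit belongs to cycle $\nu_n$, so
$$\sum_{r<\nu_n}G_r\le K_n\le\sum_{r\le\nu_n}G_r .$$
The strong law of large numbers now gives $K_n/n\to\mathbb EG/\mathbb EH=\theta_s$.

The $n$th qubit is emitted at mean time $n/\lambda_s$, and all $n$ qubits have reached $d$ by the end of cycle $\nu_n$. By Wald's identity,
$$n/\lambda_s\le T_n\le\mathbb E\nu_n\,\mathbb EL=(1+o(1))\,n/\lambda_s .\qquad∎$$

*Remarks:* The same argument applies to any bounded function of a qubit's route and waiting times. So the test qubit's law is indeed the long-run joint law of the waiting times on its route.

To treat other initial states, and for later use, we realize the network with independent Poisson *clocks* of rates $\lambda_s$ and $\mu_i$. Each tick carries an independent routing mark. At a tick, the source emits a qubit, or the node releases its first qubit if it has one. The qubit moves according to the mark, except that a test qubit follows its own route.

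Run two copies on the same clocks, with one extra qubit in the second. The second copy always has the queue lengths of the first plus at most one qubit. In particular, it holds at most one qubit when the first is empty. The mean emptying time $t_0(x)$ therefore satisfies $t_0(x+u_i)\le t_0(x)+\max_jt_0(u_j)$, and so grows at most linearly in $\sum_i x_i$. An initial population of finite mean thus adds one initial period of finite mean length. This changes neither limit in Proposition 2.

### C. Proof of Theorem 2

*One node:* Suppose the test qubit joins node $i$ at time $0$ and finds the other qubits distributed as $\pi$. Let $P_t(x,b)$, for $0\le b\le x_i$, be the probability that at time $t$ its visit is still in progress, the other qubits have queue lengths $x$, and $b$ of them are behind it at $i$. We claim that
$$P_t(x,b)=\pi(x)c_b(t),\qquad c_b(t)=e^{-\mu_it}\frac{(\mu_it)^b}{b!}.$$

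This holds at $t=0$. To check the forward equations, put $\beta=\Lambda+\sum_{j\ne i:\,x_j\ge1}\mu_j$ and $c_{-1}=0$. Under the claimed formula, the flows at $(x,b)$ are as follows.

* Server $i$ is busy, so the outflow is $(\beta+\mu_i)\pi(x)c_b$.
* Moves of other qubits to $d$, or to a node $j\neq i$, preserve $b$. By (2) and (3), they give inflow $\beta\pi(x)c_b$.
* Moves to node $i$ raise $b$ by one. By (2), they give inflow $\mu_i\pi(x)c_{b-1}$.

The equations reduce to $c_b'=\mu_i(c_{b-1}-c_b)$, which is true. Since the rates are bounded, they have only one solution of bounded total mass. This proves the claim.

The test qubit leaves at rate $\mu_i$ when $b=x_i$. Its waiting time $W$ and the state $X'$ of the other qubits at its departure therefore satisfy
$$\mathbb P(X'=x,\ W\in dt)=\pi(x)\,\mu_ic_{x_i}(t)\,dt.\tag{5}$$
Integrating over $t$ shows that $X'\sim\pi$. Summing over $x$ shows that $W$ has density $(\mu_i-\xi_i)e^{-(\mu_i-\xi_i)t}$. The test qubit finds $X'$ at its next node, so the first assertion follows by iteration.

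*Independence:* We use induction on the length $l$ of an overtake-free sequence, the case $l=1$ being trivial. Let $X'$ be the state on departure from $i_1$. For bounded measurable $f_1,\dots,f_l$, put
$$F(b)=\int_0^\infty f_1(t)\mu_{i_1}c_b(t)\,dt,\qquad h(x)=\mathbb E_\gamma\Big[\prod_{v\ge2}f_v(W_v)\,\Big|\,X'=x\Big],$$
with $c_b$ taken at node $i_1$. By (5) and the strong Markov property,
$$\mathbb E_\gamma\Big[\prod_{v\ge1}f_v(W_v)\Big]=\sum_x\pi(x)F(x_{i_1})h(x).\tag{6}$$
It suffices to show that $h$ does not depend on $x_{i_1}$. Indeed, $\pi$ is a product measure, so (6) then factors as $\mathbb E_\gamma[f_1(W_1)]\sum_x\pi(x)h(x)$. The induction hypothesis for $(i_2,\dots,i_l)$ factors the last sum.

For $v\ge2$, let $B_v\subseteq\mathcal I$ be the set of nodes reachable from $i_1$ without visiting $i_v$. Then $i_1\in B_v$ and $i_v\notin B_v$, and every link leaving $B_v$ ends at $i_v$ or $d$. By Definition 1, a path from $i_1$ that avoids $i_v$ also avoids $i_{v+1}$. The path $(i_1,\dots,i_v)$ avoids $i_{v+1}$ as well. Hence $B_v\cup\{i_v\}\subseteq B_{v+1}$ for $2\le v<l$.

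Run two copies on the same clocks, from values of $X'$ that differ only at $i_1$. We claim that for each $v\ge2$ the test qubit joins $i_v$ at the same time in both, and that the queue lengths then agree outside $B_v$. This is clear for $v=2$.

If it holds for $v$, the test qubit has equally many qubits ahead of it at $i_v$ in both copies. So $W_v$ is the same in both, and so is the output of $i_v$ during this wait. The nodes outside $B_v\cup\{i_v\}$ receive nothing from $B_v$, so their queue lengths continue to agree. The inclusion above gives the claim for $v+1$. Thus $W_2,\dots,W_l$ coincide in the two copies, as required. ∎

### D. Proof of Proposition 3

The route $(1,3)$ is overtake-free, so its term in (4) is correct. For $\gamma=(1,2,3)$ we use (6), whose derivation holds on any route. With $f_v(w)=e^{-\kappa w}$, we get
$$F(b)=\Big(\frac{\mu_1}{\mu_1+\kappa}\Big)^{b+1},$$
which is strictly decreasing in $b$.

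The function $h$ is strictly decreasing in $x_1$. To see this, run copies from $X'=x$ and $X'=x+u_1$ on the same clocks. In both, $W_2$ ends at the $(x_2+1)$th tick of node 2. Until then, the second copy has the queue lengths of the first plus at most one qubit. So $W_3$ is at least as large in the second copy.

With positive probability, the first $x_1+1$ ticks in the network all belong to node 1 and are marked 3, and the next $x_2+1$ all belong to node 2. On this event the test qubit finds one more qubit at node 3 in the second copy, and $W_3$ is strictly larger there.

Average $h$ over $x_2$ and $x_3$ under $\pi$, to get a strictly decreasing function $\bar h(x_1)$. Let $Y,Y'$ be independent, each with the geometric law of $x_1$. Then
$$2\operatorname{Cov}\big(F(Y),\bar h(Y)\big)=\mathbb E\big[(F(Y)-F(Y'))(\bar h(Y)-\bar h(Y'))\big]>0 .$$
By (6),
$$\mathbb E_\gamma[Q]>\mathbb E_\gamma\big[e^{-\kappa W_1}\big]\,\mathbb E_\gamma\big[e^{-\kappa(W_2+W_3)}\big]=\prod_{i=1}^3\frac{\mu_i-\xi_i}{\kappa+\mu_i-\xi_i}.$$
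The equality follows from Appendix VI-C, since $(2,3)$ is overtake-free and $X'\sim\pi$. As $a_\gamma=\delta>0$, Theorem 1 completes the proof. ∎
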